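# On the atout ticket bound for neural networks: a short proof by cancellation

Claude

*Autonomous unpublished manuscript*

**ARTICLE INFO**

*Keywords:* Atout tickets; Weight perturbation; Lipschitz activation; Federated learning

**ABSTRACT**

Some privacy defenses for Federated Learning (FL) hide only a few sensitive parameters of a neural network, called atout tickets. The main theorem of Bouayad et al. on this subject bounds the change in the output of a feed-forward network by the number and size of the parameter changes in each layer. It requires a Lipschitz activation and a common bound on the input coordinates and the hidden activations of the modified network. Its published proof is an induction on the depth that builds an auxiliary network for each neuron of the last hidden layer. This paper proves the same inequality, with the same constants and under the assumptions used in that proof, in a few lines. First, we write one scalar inequality per neuron. Second, we add these inequalities, using as multipliers the products that already appear in the statement. All hidden neurons cancel, and the theorem remains. The argument needs no induction, auxiliary network, operator norm or lemma.

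## 1. Introduction

Artificial neural networks are often trained on data that cannot be gathered in one place. In FL [1], the participants keep their data and exchange model updates. These updates can nevertheless reveal training samples [2], and protecting every parameter is costly.

Bouayad et al. [3] proposed to protect only the *atout tickets*, a small set of parameters whose alteration degrades the model by a prescribed amount. Their main theorem limits how far the output of a feed-forward network can move when its parameters are altered, provided that the activation is Lipschitz and the neuron values are bounded. A lower bound on the number of tickets follows.

The proof in [3, Appendix B.2] first treats networks with one hidden layer. To add a layer, it regards each neuron of that layer as the output of a smaller network and relates the weights, masks and widths of these networks to the original ones. It then applies the induction hypothesis to each network and recombines the resulting sums of products. This raises two research questions: (**RQ1**) Can the bound be proved without carrying an error estimate from layer to layer? If so, (**RQ2**) does the argument need layers at all?

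We answer RQ1 by adding one inequality per neuron with suitable multipliers. For RQ2, the same addition works on any graph that admits such multipliers. Combining inequalities in this way is the classical weak duality argument of linear programming [4]. The closest earlier ideas for neural networks are the layerwise recursion of Neyshabur et al. [5], the importance scores of Yu et al. [6], and the componentwise bounds of El Ghaoui et al. [7]. Section 6 explains what is shared with each.

### 1.1. Induction vs. cancellation

A toy example shows the whole argument. Take a first hidden layer with neurons 1 and 2, a second with neurons 3 and 4, and an output neuron 5. Assume that the activation is 1-Lipschitz, and that the original weights and all neuron values, before and after the alteration, lie in $[-1,1]$.

Let $m_v$ be the total absolute change made to the weights entering neuron $v$, and let $\delta_v$ be the absolute change in the weighted sum that $v$ computes. The triangle inequality gives Table 1.

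**Table 1.** One inequality per neuron.

| Neuron | Inequality | Multiplier |
|---|---|---|
| 1 | $\delta_1\le m_1$ | 2 |
| 2 | $\delta_2\le m_2$ | 2 |
| 3 | $\delta_3\le \delta_1+\delta_2+m_3$ | 1 |
| 4 | $\delta_4\le \delta_1+\delta_2+m_4$ | 1 |
| 5 | $\delta_5\le \delta_3+\delta_4+m_5$ | 1 |

When the rows are added with their multipliers, $2\delta_1+2\delta_2+\delta_3+\delta_4$ appears on both sides. Hence
$$\delta_5\le 2(m_1+m_2)+(m_3+m_4)+m_5.$$
An inductive proof establishes a closed-form bound at every depth before it reaches the output. Here no such intermediate bound is needed.

### 1.2. Paper contributions

For Lipschitz activations, and under the boundedness assumption of Section 2.2, we provide the following:

- **A short proof of the main theorem of [3].** It covers all depths, widths and masks, with unchanged constants (Theorem 1).
- **The lower bound on the number of tickets.** We recover the corollary of [3] in a slightly sharper form (Corollary 1).
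- **An argument that uses no order on the neurons.** It applies to skip connections, and also to cycles when the network equations have solutions and suitable multipliers exist (Theorem 2).

Section 2 fixes the setting. Sections 3 and 4 answer RQ1 and RQ2. Section 5 examines the assumption and the constants on examples, Section 6 compares the proof with earlier ones, and Section 7 concludes. The proofs are in Appendix A.

## 2. Background

We use the model of [3]. A Feed Forward Neural Network (FFNN) has an input layer $0$, hidden layers $1,\dots,L$, and an output layer $L+1$. Layer $l$ contains $N^l$ neurons, with $N^0=d$ and $N^{L+1}=1$. We write $N=\sum_l N^l$ and call the output neuron $o$.

A neuron $v$ of layer $l\geq1$ gives the weight $\theta_{vu}$ to each neuron $u$ of layer $l-1$. These weights form the matrix $\theta^l$. On the input $X=(x_u)\in\mathbb R^d$, the network computes
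$$
S_v=\sum_u\theta_{vu}\,y_u,\qquad
y_u=\begin{cases}x_u&\text{if $u$ is an input neuron},\\ \varphi(S_u)&\text{if $u$ is a hidden neuron},\end{cases}
\tag{1}
$$
and returns $f_\theta(X)=S_o$. As in [3, Section 2 and Appendix B.1], $K$ is a Lipschitz constant of the activation: $|\varphi(s)-\varphi(t)|\le K|s-t|$ for all real $s,t$.

All norms are entrywise. For an array $A$, $\|A\|_0$ counts its non-zero entries, $\|A\|_\infty$ is their largest absolute value (zero if there are none), and $\|A\|_1$ is the sum of their absolute values. Therefore
$$\|A\|_1\le\|A\|_\infty\|A\|_0.\tag{2}$$

### 2.1. Atout masks

A *mask* $\mathcal M=(\mathcal M^1,\dots,\mathcal M^{L+1})$ is a real array with the shape of $\theta$. The *masked network* $f_{\theta\oplus\mathcal M}$ has the weights $\theta_{vu}+\mathcal M_{vu}$. We write $\tilde S_v$ and $\tilde y_u$ for the quantities (1) in the masked network, at the same input $X$.

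### 2.2. Boundedness assumption

Let $C>0$. The *boundedness assumption* holds at $X$ if
$$|\tilde y_u|\le C\quad\text{for every input or hidden neuron }u.\tag{B}$$
For instance, with the sigmoid or tanh activation and $X\in[-1,1]^d$, it holds with $C=1$ for every mask.

In [3], the constant $C$ is introduced as a bound on the output and later described as a bound on the neurons. Condition (B) is what the proof there uses. Its base case bounds the input coordinates and the masked first layer by $C$, and its induction step does the same for each further masked hidden layer. Thus (B) adds nothing to the assumptions of that proof. Section 5.1 shows that the inequality is false if the bound omits the inputs, or if it covers only the unmasked network.

## 3. The atout ticket bound

In this section, we answer **RQ1**, after recalling the problem that motivates the bound.

### 3.1. Atout Ticket Learning (ATL) problem

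**Problem 1** (*ATL using function approximation* [3, Problem 2]). Let $\epsilon>0$ and $\mathbb T\subseteq\mathbb R$. Among the masks with entries in $\mathbb T$, minimize $\|\mathcal M\|_0$ subject to $|f_{\theta\oplus\mathcal M}(X)-f_\theta(X)|\ge\epsilon$ for every input $X$.

The atout tickets are the parameters at which a solution is non-zero.

### 3.2. Main results

**Theorem 1** (Bouayad et al. [3, Theorem 1]). *Let $f_\theta$ be an FFNN with a $K$-Lipschitz activation, and let $\mathcal M$ be any mask. At every input $X$ where* (B) *holds,*
$$
|f_{\theta\oplus\mathcal M}(X)-f_\theta(X)|\le C\Bigg(\|\mathcal M^{L+1}\|_\infty\|\mathcal M^{L+1}\|_0+\sum_{i=1}^{L}K^{L+1-i}\,\|\mathcal M^i\|_\infty\|\mathcal M^i\|_0\prod_{j=i+1}^{L+1}\big(\|\theta^j\|_\infty N^j\big)\Bigg).
$$

**Proof.** See Appendix A.2. □

The coefficient of $C\|\mathcal M^l\|_\infty\|\mathcal M^l\|_0$ in this bound is
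$$p_l=\prod_{j=l+1}^{L+1}\big(K\|\theta^j\|_\infty N^j\big)\qquad(1\le l\le L+1),\tag{3}$$
where the empty product is $p_{L+1}=1$. These coefficients are the multipliers of the proof.

**Corollary 1** (*Lower bound for the ATL problem*). *In the setting of Theorem 1, suppose that $|f_{\theta\oplus\mathcal M}(X)-f_\theta(X)|\ge\epsilon>0$ at some input where* (B) *holds. Put $q=K\|\theta\|_\infty N$. Then*
$$
\|\mathcal M\|_\infty\|\mathcal M\|_0\ \ge\ \frac{\epsilon}{C\max_l p_l}\ \ge\ \frac{\epsilon}{C(1+q+\dots+q^L)}.
$$

**Proof.** See Appendix A.3. □

The corollary applies to any solution of Problem 1 that satisfies (B) at one input or more. For $q\ne1$, its last expression equals $\epsilon(1-q)/\big(C(1-q^{L+1})\big)$, which is the bound of [3, Corollary 1].

## 4. Cancellation in networks without layers

We now turn to **RQ2**. A *general network* has finitely many input and hidden neurons and one output neuron $o$. It has a weight $\theta_{vu}$, possibly zero, for every non-input neuron $v$ and every neuron $u\neq o$. Skip connections and cycles are thus allowed. A *state* at $X$ is any real solution of (1).

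**Theorem 2.** *Consider a general network with a $K$-Lipschitz activation. Suppose that its non-input neurons have multipliers $\lambda_v\ge0$ such that $\lambda_o=1$ and*
$$K\sum_v\lambda_v|\theta_{vu}|\le\lambda_u\quad\text{for every hidden neuron }u.\tag{4}$$
*Take a state of the network and a state of the masked network at the same input, the latter satisfying* (B)*. Then*
$$|\tilde S_o-S_o|\le C\sum_{v,u}\lambda_v|\mathcal M_{vu}|.$$

**Proof.** See Appendix A.4. □

If the non-zero weights of $\theta$ form an acyclic graph, multipliers always exist: impose equality in (4), working backward from $o$. In the presence of cycles, the existence of multipliers and of states is a hypothesis. Theorem 2 is included to show that the proof does not rely on depth. Closely related estimates appear in [6,7].

## 5. Examples

### 5.1. Role of the boundedness assumption

Take $L=1$, one neuron per layer, $\varphi=\tanh$ and $K=1$. In both rows of Table 2, the output changes by $\tanh 1>0.76$, while the right-hand side of Theorem 1 equals $1/2$. Neither of these two readings of boundedness can therefore replace (B).

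**Table 2.** Failure of the inequality without (B).

| What $C$ bounds | $(\theta^1,\theta^2)$ | $(\mathcal M^1,\mathcal M^2)$ | $X$ | $C$ |
|---|---|---|---|---|
| Hidden and output neurons of both networks | $(0,1)$ | $(1/2,0)$ | $2$ | $1$ |
| All neurons of the unmasked network, including the input | $(0,0)$ | $(2,1)$ | $1/2$ | $1/2$ |

### 5.2. An equality case

Fix any depth and widths, and let $0<a<1$. Take $\varphi(s)=s$, $K=C=1$ and $X=(1,\dots,1)$. Set every entry of $\theta^l$ to $a/N^{l-1}$ and every entry of $\mathcal M^l$ to $(1-a)/N^{l-1}$.

All masked neurons have the value $1$, so (B) holds. Since $f_\theta(X)=a^{L+1}$, the output changes by $1-a^{L+1}$. Moreover, $p_l=a^{L+1-l}/N^l$ and $\|\mathcal M^l\|_\infty\|\mathcal M^l\|_0=(1-a)N^l$. The bound of Theorem 1 is then
$$(1-a)(1+a+\dots+a^L)=1-a^{L+1},$$
so it is attained.

## 6. Related work

The only published proof of Theorem 1 that we know of is the one in [3]. Similar perturbation bounds are well known, however, and we compare with their methods too. None of the results below is used in our proofs.

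### 6.1. Bounds for weight perturbations

**Induction through subnetworks.** El Mhamdi and Guerraoui [8, Theorem 2] bounded the error caused by faulty neurons by a sum of products very close to that of Theorem 1. Like [3], they argued by induction on the depth, treating the neurons of the last hidden layer as outputs of shallower networks.

**Layerwise recursion.** Neyshabur et al. [5, Lemma 2] split the error of a ReLU layer into an inherited part and a part created by the perturbation. They bounded both with spectral norms and concluded by induction. Tsai et al. [9] also propagated errors inductively, for entrywise bounded perturbations. The splitting in our first step is this standard device.

The method of [5] can be adapted to Theorem 1, and this gives the shortest alternative proof that we know. One replaces the Euclidean norm by the $\ell_1$-norm and exchanges the roles of the two networks in the splitting. Two matrix-vector estimates then show that the $\ell_1$-error $e_l$ in the weighted sums of layer $l$ satisfies
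$$e_l\le K\|\theta^l\|_\infty N^l\,e_{l-1}+C\|\mathcal M^l\|_1,$$
and this recurrence is solved by induction. The numbers $p_l$ are its summation factors, in the sense of [10, Section 2.2], so the two arguments are closely related. Our saving over this adaptation is smaller than our saving over [3]. By applying the factors directly to the neurons, we dispense with the layer errors, the matrix-vector estimates and the induction.

**Intermediate networks.** Petersen and Zech [11, Proposition 13.1] proved Lipschitz dependence on the parameters by changing one weight at a time and invoking a separate Lipschitz lemma. Li and Xu [12, Lemma 1] used a telescoping decomposition that changes one layer at a time. Our proof involves only the two given networks.

**Other bounds.** Gonon et al. [13] obtained a path-metric bound for ReLU networks on acyclic graphs, for perturbations that preserve the signs of the weights. Evans and Tanner [14, Theorem 4.1] derived a lower bound on adversarial weight perturbations from Lipschitz continuity in the parameters, in the same spirit as Corollary 1.

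### 6.2. Neuronwise estimates

Yu et al. [6] propagated importance scores backward through the absolute values of the weights. They bounded the effect of pruning one layer by iterating a componentwise Lipschitz inequality. In a layered network, the multipliers that give equality in (4) are their scores, up to powers of $K$.

El Ghaoui et al. [7] treated a whole network, possibly with cycles, as a single fixed-point equation. They derived componentwise sensitivity bounds under a Perron–Frobenius condition and also studied errors in the model. Section 4 adopts their viewpoint, with (4) in place of the spectral condition.

Table 3 summarizes the comparison of proof methods.

**Table 3.** Ingredients of the different approaches.

| Approach | Auxiliary objects | Intermediate result | Final step |
|---|---|---|---|
| Subnetworks [3,8] | One smaller network per neuron | The theorem at each smaller depth | Induction and recombination |
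| Layerwise recursion [5,9] | Layer norms and operator norms | An error bound at each layer | Induction |
| Intermediate networks [11,12] | One network per changed weight or layer | Control of the subsequent layers | Telescoping over the networks |
| This paper | The coefficients in the statement | One scalar inequality per neuron | One addition |

## 7. Conclusion

For FFNNs with a Lipschitz activation, and under the boundedness assumption (B), the atout ticket bound of [3] is a weighted sum of triangle inequalities, one per neuron. This also explains the products in its statement: they are the multipliers for which every hidden neuron cancels. A natural next step is to test whether the neuronwise multipliers of Theorem 2 select better tickets for FL exchanges than parameter magnitudes do.

## Appendix A. Proofs of the results

### A.1. Notations

- $S_v,y_u$ are the values (1) in the original network, and $\tilde S_v,\tilde y_u$ those in the masked network.
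- $\delta_v=|\tilde S_v-S_v|$ for a non-input neuron $v$, and $\delta_u=0$ for an input neuron $u$.
- $p_l$ is the product (3).

### A.2. Proof of Theorem 1

**Theorem 1** (*restated in these notations*). *If $\varphi$ is $K$-Lipschitz and* (B) *holds at $X$, then*
$$\delta_o\le C\sum_{l=1}^{L+1}p_l\,\|\mathcal M^l\|_\infty\|\mathcal M^l\|_0.$$

**Proof.** Let $v$ be a neuron of layer $l\geq1$, and let $u$ range over layer $l-1$. By (1),
$$\tilde S_v-S_v=\sum_u\theta_{vu}(\tilde y_u-y_u)+\sum_u\mathcal M_{vu}\,\tilde y_u.\tag{5}$$
Since $|\tilde y_u-y_u|\le K\delta_u$ and $|\tilde y_u|\le C$,
$$\delta_v\le K\|\theta^l\|_\infty\sum_u\delta_u+C\sum_u|\mathcal M_{vu}|.\tag{6}$$

Multiply (6) by $p_l$ and add over all non-input neurons $v$. If $u$ is a hidden neuron of layer $k$, then $\delta_u$ has the coefficient $p_k$ on the left. On the right, it occurs once for each neuron of layer $k+1$, so its coefficient is $N^{k+1}K\|\theta^{k+1}\|_\infty\,p_{k+1}=p_k$. All hidden neurons therefore cancel. As $p_{L+1}=1$ and $\delta_u=0$ at the inputs, what remains is
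$$\delta_o\le C\sum_{l=1}^{L+1}p_l\,\|\mathcal M^l\|_1,\tag{7}$$
and (2) completes the proof. □

### A.3. Proof of Corollary 1

**Proof.** By (7) and (2),
$$\epsilon\le C\big(\max_l p_l\big)\|\mathcal M\|_1\le C\big(\max_l p_l\big)\|\mathcal M\|_\infty\|\mathcal M\|_0.$$
Each factor in (3) is at most $q$, so $1\le\max_l p_l\le1+q+\dots+q^L$. Both inequalities follow by division. □

### A.4. Proof of Theorem 2

**Proof.** Identity (5) holds with $u$ ranging over all neurons other than $o$. It gives
$$\delta_v\le K\sum_u|\theta_{vu}|\,\delta_u+C\sum_u|\mathcal M_{vu}|.$$
Multiply by $\lambda_v$ and add over all non-input neurons $v$. By (4),
$$\delta_o+\sum_{u\text{ hidden}}\lambda_u\delta_u\ \le\ \sum_{u\text{ hidden}}\lambda_u\delta_u+C\sum_{v,u}\lambda_v|\mathcal M_{vu}|.$$
Subtracting the common sum gives the result. □

## References

[1] McMahan HB, Moore E, Ramage D, Hampson S, Agüera y Arcas B. Communication-efficient learning of deep networks from decentralized data. In: AISTATS. 2017, arXiv:1602.05629.

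[2] Zhu L, Liu Z, Han S. Deep leakage from gradients. In: NeurIPS. 2019.

[3] Bouayad A, Akallouch M, El Mahdaouy A, Alami H, Berrada I. On the atout ticket learning problem for neural networks and its application in securing federated learning exchanges. J Inf Secur Appl 2024;103891. https://doi.org/10.1016/j.jisa.2024.103891.

[4] Schrijver A. Theory of linear and integer programming. Wiley; 1986.

[5] Neyshabur B, Bhojanapalli S, Srebro N. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. In: ICLR. 2018, arXiv:1707.09564.

[6] Yu R, Li A, Chen C-F, Lai J-H, Morariu VI, Han X, Gao M, Lin C-Y, Davis LS. NISP: Pruning networks using neuron importance score propagation. In: CVPR. 2018, arXiv:1711.05908.

[7] El Ghaoui L, Gu F, Travacca B, Askari A, Tsai AY. Implicit deep learning. 2019, arXiv:1908.06315.

[8] El Mhamdi EM, Guerraoui R. When neurons fail. 2017, arXiv:1706.08884.

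[9] Tsai Y-L, Hsu C-Y, et al. Formalizing generalization and adversarial robustness of neural networks to weight perturbations. In: NeurIPS. 2021, arXiv:2103.02200.

[10] Graham RL, Knuth DE, Patashnik O. Concrete mathematics. 2nd ed. Addison-Wesley; 1994.

[11] Petersen P, Zech J. Mathematical theory of deep learning. 2024, arXiv:2407.18384.

[12] Li S, Xu Y. Pointwise generalization in deep neural networks. 2026, arXiv:2605.18598.

[13] Gonon A, Brisebarre N, Riccietti E, Gribonval R. A rescaling-invariant Lipschitz bound based on path-metrics for modern ReLU network parameterizations. In: ICML. 2025, arXiv:2405.15006.

[14] Evans B, Tanner J. Theory of minimal weight perturbations in deep networks and its applications for low-rank activated backdoor attacks. 2026, arXiv:2601.16880.
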